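# ON THE OPTIMALITY OF REGULARIZED CANONICAL CORRELATION ANALYSIS AMONG NONLINEAR AND NON-GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Bie and De Moor showed that regularized canonical correlation analysis (RCCA) is a stationary point of the expected log likelihood of a linear Gaussian model. We enlarge the model to arbitrary injective mixing maps, any number $r$ of independent shared sources with arbitrary laws, and arbitrary log-concave source noise. Over this whole class, RCCA globally maximizes the worst-case expected log likelihood given the second moments of the data. Gaussian data are a worst case, and no condition on the canonical correlations is needed.

We also give a uniqueness statement and a bound for individual samples. The result fails if either independence or log-concavity is dropped.

## 1. INTRODUCTION

This paper asks whether a richer latent variable model can improve on RCCA [2] without using more shared sources. Earlier work bears on this question from three directions.

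The first is estimation in linear Gaussian models. Theorem 4 of De Bie and De Moor [1] makes RCCA a stationary point of the log likelihood averaged over measurement noise, and they conjecture that it is a maximum. Browne [3] and Bach and Jordan [4] give the maximum likelihood solution for any number of Gaussian sources. Applied to the regularized covariance matrix, that solution already settles the conjecture, so we take it as our starting point.

The second is nonlinear feature extraction from Gaussian data, usually analysed with Hermite expansions [5]. Klindt, LeCun and Balestriero [6] prove that optimal features are linear when all canonical correlations are equal and the features have full dimension. The finite-dimensional result of Han, Matthes and Shen [7] assumes that the smallest nonzero correlation exceeds the square of the largest. Painsky and Tishby [8] optimize a Gaussian lower bound on mutual information over nonlinear features. These criteria all measure dependence through correlations.

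The third is independent component analysis (ICA) with several views. Gresele et al. [9] study nonlinear mixtures of independent noisy sources, and prove identifiability when the model is correct.

We solve the likelihood problem for a model of this third kind, including when it has too few sources to be correct. The mixing maps, the source laws and the noise laws are all optimized. Section 2 treats regression, and Section 3 deduces the result for RCCA.

**General notation.** Functions are Borel. An expectation whose negative part is infinite equals $-\infty$. We write $h$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, and put

$$\psi(t)=-\tfrac12\log(1-t^2).$$

We use the standard properties in [10], including the convergence of KL along refining finite partitions that generate the Borel sets, and

$$E_P\,\phi\le \mathrm{KL}(P\|Q)+\log E_Q\,e^{\phi}.\tag{1}$$

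The second argument of KL may have mass less than one. KL is then still nonnegative, and vanishes only for equal measures.

## 2. FROM ONE MONOTONE REGRESSION TO SEVERAL

We first bound the gain in likelihood from one monotone regression between nonlinear features. A conditioning argument then gives the sharp bound for $r$ regressions.

**Notation.** The pair $(X,Y)\in\mathbf R^{d_X}\times\mathbf R^{d_Y}$ has a nondegenerate Gaussian law $G$, and $d=\min(d_X,d_Y)$. Its canonical correlations are $1>\xi_1\ge\dots\ge\xi_d\ge0$, and $\xi_{d+1}=0$. Its standardized canonical variates are $\hat X_j,\hat Y_j$. The law of a random variable $U$ is $P_U$.

A function $\kappa:\mathbf R^2\to[0,\infty)$ is *totally positive of order two* (TP2) if

$$\kappa(u,v)\kappa(u',v')\ge\kappa(u,v')\kappa(u',v)\qquad(u<u',\ v<v').$$

A *link* is a pair $(\kappa,\nu)$, where $\kappa$ is TP2, $\nu$ is a probability measure on $\mathbf R$, and $\int\kappa(u,v)\,\nu(dv)\le1$ for all $u$. Links describe conditional laws with a monotone likelihood ratio. An example is $\nu=N(0,1)$ with the kernel

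$$\gamma_t(u,v)=\exp\Big(\psi(t)+\frac{2tuv-t^2u^2-t^2v^2}{2(1-t^2)}\Big),\qquad 0\le t<1.$$

### 2.1. A single link

Let $R,R'$ be jointly Gaussian standard vectors whose cross-covariance is $t$ times the identity, with $0<t<1$. Borell's theorem ([11], see also [12]) states that

$$\Pr(R\in A,R'\in B)\le\Gamma_t\big(\Pr(R\in A),\Pr(R'\in B)\big),$$

where $\Gamma_t(a,b)$ is the value for two nested half-spaces of measures $a$ and $b$.

If $\xi_1\le t$, we can realize $X$ as a function of $R$ and $Y$ as a function of $R'$. Take $\hat X_j=R_j$ and $\hat Y_j=(\xi_j/t)R'_j+(1-\xi_j^2/t^2)^{1/2}R'_{d+j}$ for $j\le d$, and use fresh indices for the unpaired variates. Hence

$$G(A\times B)\le\Gamma_t\big(G_X(A),G_Y(B)\big).\tag{2}$$

**Theorem 1** *Let $0<t<1$ and $\xi_1\le t$. Let $U=f(X)$ and $V=g(Y)$ be real valued. Let $(\kappa,\nu)$ be a link such that $\log\kappa(U,V)$ is integrable and $\mathrm{KL}(P_V\|\nu)<\infty$. Then*

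$$E\log\kappa(U,V)\le\psi(t)+\mathrm{KL}(P_V\|\nu).\tag{3}$$

*If equality holds and $U,V$ have no atoms, then almost surely $U$ and $V$ are nondecreasing functions of $\sum_je_j\hat X_j$ and $\sum_je_j\hat Y_j$ respectively, for some unit vector $e$ supported on $\{j:\xi_j=t\}$.*

**Proof.** The measure $\pi(du,dv)=\kappa(u,v)P_U(du)\nu(dv)$ has mass at most one, and

$$E\log\kappa(U,V)-\mathrm{KL}(P_V\|\nu)=I(U;V)-\mathrm{KL}(P_{UV}\|\pi),\tag{4}$$

with all terms finite. Take a scalar Gaussian pair with correlation $t$, and apply to it the nondecreasing maps that give marginals $P_U$ and $P_V$. Call the resulting law $P^*$. By data processing, its mutual information is at most $\psi(t)$.

Partition each axis into finitely many intervals, and discard those of zero marginal probability. Number the others from left to right by $a=1,\dots,m$ and $b=1,\dots,n$. Let $p_{ab},p^*_{ab},\pi_{ab}$ be the masses of the rectangles under $P_{UV},P^*,\pi$. All $p_{ab}$ are positive, because $G$ has a positive density. All $\pi_{ab}$ are then positive, because $\mathrm{KL}(P_{UV}\|\pi)<\infty$. Put

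$$\ell_{ab}=\log\frac{\pi_{ab}}{p_{a\cdot}\,p_{\cdot b}},\qquad \Delta_{ab}=\ell_{ab}+\ell_{a+1,b+1}-\ell_{a+1,b}-\ell_{a,b+1}.$$

Integrating the TP2 inequality over the four intervals involved gives $\Delta_{ab}\ge0$.

Write $\bar p_{ab}=\sum_{a'>a,\,b'>b}p_{a'b'}$, and likewise $\bar p^*_{ab}$. Since $p$ and $p^*$ have the same marginals, summation by parts gives

$$\sum_{a,b}(p_{ab}-p^*_{ab})\ell_{ab}=\sum_{a<m,\,b<n}\Delta_{ab}(\bar p_{ab}-\bar p^*_{ab}).\tag{5}$$

By (2), $\bar p_{ab}\le\bar p^*_{ab}$, so (5) is nonpositive. Moreover $\sum p_{ab}\ell_{ab}=I(p)-\mathrm{KL}(p\|\pi)$, where $I(p)$ is the mutual information of the table $p$. The same identity holds for $p^*$. Refining the partitions, we obtain

$$I(U;V)-\mathrm{KL}(P_{UV}\|\pi)\le\psi(t)-\mathrm{KL}(P^*\|\pi).$$

Together with (4), this proves (3).

Equality forces $\pi=P^*$. If $U$ and $V$ have no atoms, let $\tilde U,\tilde V$ be their nondecreasing transforms to standard normal variables. These transforms are almost surely invertible. The identity $\pi=P^*$ gives $\kappa(U,V)=\gamma_t(\tilde U,\tilde V)\frac{dP_V}{d\nu}(V)$ almost surely. The left side of (4) is therefore

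$$\psi(t)+\frac{t}{1-t^2}\big(E\tilde U\tilde V-t\big),$$

so $E\tilde U\tilde V=t$.

Expand $\tilde U$ and $\tilde V$ in orthonormal Hermite polynomials of the canonical variates. Mehler's formula [5] gives

$$E\tilde U\tilde V=\sum_{\alpha\in\mathbf N^d\setminus\{0\}}\xi^\alpha u_\alpha v_\alpha,\qquad \sum u_\alpha^2\le1,\quad\sum v_\alpha^2\le1.$$

Here $\xi^\alpha<t$ unless $\alpha$ is the degree one index of a pair with $\xi_j=t$. By Cauchy–Schwarz, $u$ and $v$ are the same unit vector, supported on those indices. ∎

### 2.2. Linear regression as the best product of links

Fix $1\le r\le d$ and links $(\kappa_i,\nu_i)$, $i\le r$. Consider

$$q(y|x)=q_Y(y)\prod_{i=1}^r\kappa_i\big(f_i(x),g_i(y)\big).\tag{6}$$

Here the $f_i$ are arbitrary, and $q_Y$ is a density under which the $g_i$ are independent with laws $\nu_i$. Thus $\int q(y|x)\,dy\le1$. Put $U_i=f_i(X)$ and $V_i=g_i(Y)$.

**Theorem 2** *If $\mathrm{KL}(G_Y\|q_Y)<\infty$, then*

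$$E\log q(Y|X)\le-h(Y)+\sum_{i=1}^r\psi(\xi_i).\tag{7}$$

*Suppose that equality holds, that $\xi_r>\xi_{r+1}$, and that the $U_i,V_i$ have no atoms. Then almost surely $U_i$ and $V_i$ are nondecreasing functions of $\sum_{j\le r}\alpha_{ij}\hat X_j$ and $\sum_{j\le r}\beta_{ij}\hat Y_j$, for unit vectors $\alpha_i,\beta_i$ with $\alpha_{ij}\beta_{ij}\ge0$.*

**Proof.** If $\xi_r=0$, the right side of (7) is $-h(Y|X)$, and (7) follows from the nonnegativity of KL. So let $t=\xi_r>0$.

By assumption, $\log q_Y(Y)$ is integrable. By (1),

$$E\log\big(1+\kappa_i(U_i,V_i)\big)\le\mathrm{KL}(G\|G_X\otimes q_Y)+\log2<\infty.$$

We may thus assume that each $\log\kappa_i(U_i,V_i)$ is integrable, since otherwise the left side of (7) is $-\infty$.

We now reveal just enough about $X$ to lower the first $r$ correlations to $t$. For $j\le r$ let

$$Z_j=s_j\hat X_j+\zeta_j,\tag{8}$$

where the $\zeta_j$ are standard normal and independent of each other and of $(X,Y)$. Given $Z=z$, the law $G_z$ of $(X,Y)$ is a nondegenerate Gaussian under which the canonical pairs remain independent. Pairs with $j>r$ are unchanged. For $j\le r$, the squared correlation becomes

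$$1-\frac{1-\xi_j^2}{\mathrm{Var}(\hat Y_j|Z)},\qquad\text{where}\quad\mathrm{Var}(\hat Y_j|Z)=1-\xi_j^2+\frac{\xi_j^2}{1+s_j^2}.$$

As $s_j$ increases from $0$ to $\infty$, this decreases from $\xi_j^2$ to $0$. Choose $s_j$ to make it $t^2$. Then $\mathrm{Var}(\hat Y_j|Z)=(1-\xi_j^2)/(1-t^2)$, and so

$$-h(Y|Z)+r\psi(t)=-h(Y)+\sum_{j=1}^r\psi(\xi_j).\tag{9}$$

All canonical correlations of $G_z$ are at most $t$. For almost every $z$, Theorem 1 therefore applies to each link:

$$E[\log\kappa_i(U_i,V_i)\mid z]\le\psi(t)+\mathrm{KL}(P_{V_i|z}\|\nu_i).\tag{10}$$

Relative entropy with respect to a product measure is superadditive. With data processing, this gives

$$\sum_i\mathrm{KL}(P_{V_i|z}\|\nu_i)\le\mathrm{KL}\Big(P_{V_1,\dots,V_r|z}\,\Big\|\bigotimes_i\nu_i\Big)\le\mathrm{KL}(P_{Y|z}\|q_Y).\tag{11}$$

The last term has average $-h(Y|Z)-E\log q_Y(Y)$. Summing (10) and averaging over $z$ yields

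$$E\log q(Y|X)\le-h(Y|Z)+r\psi(t),\tag{12}$$

which by (9) is (7).

If equality holds, there is a $z$ at which all $r$ inequalities (10) are equalities with finite terms. When $\xi_r>\xi_{r+1}$, exactly the first $r$ pairs have correlation $t$ under $G_z$. The standardized variates of $G_z$ are increasing affine functions of those of $G$, and the two laws have the same null sets. The last assertion now follows from Theorem 1. ∎

### 2.3. Interpretation

The bound (7) is attained by $q_Y=G_Y$, $U_i=\hat X_i$, $V_i=\hat Y_i$ and $\kappa_i=\gamma_{\xi_i}$. This is linear regression of rank $r$.

Ranking features by correlation would not give this answer. When $\xi_1^2>\xi_r$, the features $\hat X_1^2$ and $\hat Y_1^2$ are more correlated than the $r$th linear pair. Moreover, $\log\kappa_i$ is in general not a finite sum of products, so even one link involves infinitely many correlations.

Two devices in the proofs are borrowed. The passage from quadrant probabilities to expectations in (5) is the classical concordance argument; see Tchen [13]. The variable (8) is the Gaussian information bottleneck of Chechik et al. [14], used here to equalize the leading correlations.

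## 3. FROM THE LINEAR GAUSSIAN MODEL TO NONLINEAR MIXTURES OF ARBITRARY SOURCES

We now show that a large class of latent variable models has the form (6) in both directions.

**Notation.** The matrix $C$, with blocks $C_X,C_{XY},C_{YX},C_Y$, contains the second moments of the data. The set $\mathcal P(C)$ consists of all laws with these second moments. It contains both the empirical law of the sample and $N(0,C)$.

The measurement noise $D=(D_X,D_Y)$ is independent of the data and has law $N(0,\Lambda^2)$, with $\Lambda^2=\mathrm{diag}(\Lambda_X^2,\Lambda_Y^2)$. We assume that $S=C+\Lambda^2$ is positive definite, and from now on $G=N(0,S)$.

For a density $q$ and data $(x,y)$ with law $P_0\in\mathcal P(C)$, the expected log likelihood is

$$L(q,P_0)=E\log q(x-D_X,\,y-D_Y).$$

For an empirical law, this is the criterion of [1], taken per observation.

### 3.1. The density fitted by RCCA

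RCCA solves

$$C_{XY}w_{Y,i}=\xi_i(C_X+\Lambda_X^2)w_{X,i},\qquad C_{YX}w_{X,i}=\xi_i(C_Y+\Lambda_Y^2)w_{Y,i}.$$

Its solutions are the canonical correlations and directions of $G$. Let $q^*$ be the Gaussian density obtained from $G$ by setting all correlations after the $r$th to zero. Since $\log q^*$ is a constant plus a quadratic form, every $P_0\in\mathcal P(C)$ gives

$$L(q^*,P_0)=L^*:=-\tfrac12\log\det(2\pi eS_X)-\tfrac12\log\det(2\pi eS_Y)+\sum_{i=1}^r\psi(\xi_i).\tag{13}$$

### 3.2. The enlarged model as a product of links

We model the noise-corrected pair $(x-D_X,\,y-D_Y)$ by the law of

$$\big(M_X(c+n_X),\ M_Y(c+n_Y)\big),\tag{14}$$

where $c\in\mathbf R^r$ is padded with zeros to the required length. The class $\mathcal M_r$ consists of all such laws satisfying the following conditions.

- The maps $M_X,M_Y$ are injective Borel maps of $\mathbf R^{d_X},\mathbf R^{d_Y}$ into themselves, and each of the two outputs has a density.
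- The $3r$ variables $c_i,n_{X,i},n_{Y,i}$, $i\le r$, and the two remaining blocks of $n_X$ and $n_Y$ are mutually independent.
- Each $n_{X,i}$ and $n_{Y,i}$, $i\le r$, has a log-concave density. These densities may all differ.

The sources $c_i$ may be discrete, multimodal or heavy tailed. The density $q^*$ belongs to $\mathcal M_r$: in canonical coordinates, take Gaussian sources of variance $\xi_i$, Gaussian noise of variance $1-\xi_i$, and standard Gaussian remaining blocks. If the $\xi_i$ are positive, rescaling the sources to unit variance gives the noise variances $\xi_i^{-1}-1$ found in [1].

**Theorem 3** *Every member of $\mathcal M_r$ has a density*

$$q(x,y)=q_X(x)\,q_Y(y)\prod_{i=1}^r\kappa_i\big(f_i(x),g_i(y)\big),\tag{15}$$

*where $f_i,g_i$ are the $i$th coordinates of $M_X^{-1},M_Y^{-1}$. Under $q$, the pairs $(f_i,g_i)$ are independent and have atomless marginals. Both $q(y|x)$ and $q(x|y)$ have the form (6).*

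**Proof.** Fix $i$, and let $a,b$ be the densities of $n_{X,i},n_{Y,i}$. They are log-concave, hence bounded. The pair $(c_i+n_{X,i},\,c_i+n_{Y,i})$ has density $p(u,v)=E\,a(u-c_i)b(v-c_i)$.

We recall the composition argument of [15]. Let $u<u'$ and $v<v'$, and let $s,s'$ be independent copies of $c_i$. Then $p(u,v)p(u',v')-p(u,v')p(u',v)$ equals

$$\tfrac12E\Big[\big(a(u-s)a(u'-s')-a(u-s')a(u'-s)\big)\big(b(v-s)b(v'-s')-b(v-s')b(v'-s)\big)\Big].$$

By log-concavity, both factors are nonnegative when $s\le s'$, and both are nonpositive when $s\ge s'$. So $p$ is TP2.

Let $\kappa_i$ be $p$ divided by the product of its marginal densities, with value zero where that product vanishes. It is TP2, and it integrates to at most one against either marginal.

By independence, the law of $(c+n_X,c+n_Y)$ has density $\prod_i\kappa_i$ with respect to the product of its two marginals. Injective Borel maps have Borel images and Borel inverses, which we extend by zero. Applying $M_X$ and $M_Y$ gives (15) and the remaining assertions. ∎

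### 3.3. RCCA as the global maximizer over the enlarged model

The following is our main result.

**Theorem 4** *Let $1\le r\le d$ and $q\in\mathcal M_r$.*

*(a) We have*

$$L\big(q,N(0,C)\big)\le L^*-\max\{\mathrm{KL}(G_X\|q_X),\ \mathrm{KL}(G_Y\|q_Y)\}.\tag{16}$$

*Hence RCCA and Gaussian data form a saddle point, and*

$$\max_{q\in\mathcal M_r}\ \inf_{P_0\in\mathcal P(C)}L(q,P_0)=L^*,$$

*with the maximum attained at $q^*$.*

*(b) Suppose that $\xi_r>\xi_{r+1}$ and $L(q,N(0,C))=L^*$. Then $q=q^*$ almost everywhere, so the maximizing density in (a) is unique. Moreover, the pairs $(f_i,g_i)$ are increasing transforms of $r$ leading pairs of RCCA variates, in some order.*

*(c) Suppose that $\Lambda$ is nonsingular and $\xi_r\le\tau<1$. For any $P_0\in\mathcal P(C)$, let $P$ be the law of $(x,y)-D$ and put $\varepsilon=\mathrm{KL}(P\|G)$. Then*

$$L(q,P_0)\le L(q^*,P_0)+K\big(\varepsilon^{(1-\tau)/16}+\varepsilon\big),\tag{17}$$

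*where $K$ depends only on $d$ and $\tau$.*

**Proof.** (a) For $P_0=N(0,C)$, the pair $(X,Y)=(x,y)-D$ has law $G$. Thus $L(q,P_0)=-h(G)-\mathrm{KL}(G\|q)$, and we may assume that this is finite. Both marginal divergences are then finite. By Theorems 3 and 2,

$$\begin{aligned}L(q,P_0)&=E\log q_X(X)+E\log q(Y|X)\\&\le-h(X)-\mathrm{KL}(G_X\|q_X)-h(Y)+\sum_{i\le r}\psi(\xi_i)\\&=L^*-\mathrm{KL}(G_X\|q_X).\end{aligned}$$

Exchanging the views gives (16). The saddle point follows from (13).

(b) By (16), $q_X=G_X$ and $q_Y=G_Y$. Hence equality holds in (7), and the $U_i,V_i$ have no atoms. By Theorem 2, the product in (15) depends only on the first $r$ canonical pairs. In canonical coordinates, $q$ is therefore the product of a density $q'$ for these pairs and a standard Gaussian density for the other variates.

Let $G'$ be the law of the first $r$ pairs under $G$. Then $L(q,N(0,C))=L^*-\mathrm{KL}(G'\|q')$. Thus $q'=G'$ and $q=q^*$.

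The nondecreasing functions supplied by Theorem 2 are strictly increasing, since a flat piece would create an atom. The pairs of linear forms with coefficients $(\alpha_i,\beta_i)$ are therefore independent under $q^*$. Put $\Xi=\mathrm{diag}(\xi_1,\dots,\xi_r)$. It follows that the $\alpha_i$ are orthonormal, the $\beta_i$ are orthonormal, and $\alpha_i^T\Xi\beta_j=0$ for $i\ne j$. Also $\alpha_i^T\Xi\beta_i\ge0$. These vectors form a singular value decomposition of $\Xi$, which is the claim.

(c) This is proved in the appendix. ∎

### 3.4. Interpretation

First, Theorem 4 contains the earlier optimality results. For a centred linear Gaussian model, $L(q,P_0)$ is the same for all $P_0\in\mathcal P(C)$. Part (a) then gives global optimality on the observed sample itself. The case $r=d_X=d_Y$ is Theorem 4 of [1] together with its conjecture, and general $r$ corresponds to [3, 4]. The new content lies in the nonlinear and non-Gaussian competitors when $\xi_{r+1}>0$.

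Second, some qualification such as the worst case in (a), or the error term in (c), is necessary. Suppose the views are centred, independent and non-Gaussian, and $\Lambda$ is nonsingular. Then $P$ itself belongs to $\mathcal M_r$, and it beats $q^*$ by $\varepsilon>0$.

Third, neither structural assumption on (14) can be omitted. Without either one, a fixed number of sources can capture essentially all dependence between the views.

**Theorem 5** *Enlarge $\mathcal M_r$ either (i) by allowing dependent sources, with $r\ge2$, or (ii) by allowing arbitrary noise densities, with $r\ge1$. Over either class,*

$$\sup_qL\big(q,N(0,C)\big)=-h(G)=L^*+\sum_{i>r}\psi(\xi_i).$$

**Proof.** We must make $\mathrm{KL}(G\|q)$ arbitrarily small. Partition each space into $m$ cells of positive measure. Let $A,B\in\{0,\dots,m-1\}$ be the labels of $X,Y$ under $G$, and choose the partitions so that $I(X;Y)-I(A;B)$ is small. This difference equals $\mathrm{KL}(G\|q_0)$, where

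$$q_0=\sum_{a,b}\Pr(A=a,B=b)\,G_X(\cdot\,|a)\otimes G_Y(\cdot\,|b).$$

Fix $\sigma>0$. Sources not specified below are zero, and noise coordinates not specified are standard normal.

In case (i), put $(c_1,c_2)=(A,B)$. Let $n_{X,1},n_{Y,2}$ be uniform on $[0,1)$, and let $n_{X,2},n_{Y,1}$ have density proportional to $e^{-\sigma|n|}$. Let $\lambda_a$ be the law of $n_X$ with $a$ added to its first coordinate. Let $\lambda'_b$ be the law of $n_Y$ with $b$ added to its second coordinate.

In case (ii), let $c_1$ be the integer in $[0,m(m+1))$ that is congruent to $A$ modulo $m$ and to $B$ modulo $m+1$. Let $n_{X,1}$ and $n_{Y,1}$ be $mJ$ and $(m+1)J'$, each plus an independent uniform variable on $[0,1)$. Here $J,J'$ are independent integers with probabilities proportional to $e^{-\sigma|j|}$. Let $\lambda_a,\lambda'_b$ be the laws of $n_X,n_Y$ with $a,b$ added to their first coordinates.

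In both cases, condition on $(A,B)=(a,b)$. The law of $(c+n_X,c+n_Y)$ differs from $\lambda_a\otimes\lambda'_b$ only by shifts of size at most $m$ in the two variables with weight $e^{-\sigma|\cdot|}$. The density ratio thus lies between $e^{-2\sigma m}$ and $e^{2\sigma m}$.

The $\lambda_a$ are atomless and are carried by distinct parts of a Borel partition into $m$ sets, and likewise the $\lambda'_b$. Any two atomless standard Borel probability spaces are related by a measure-preserving Borel bijection [16, Theorem 17.41]. So there are bijections $M_X,M_Y$ that send each $\lambda_a$ to $G_X(\cdot\,|a)$ and each $\lambda'_b$ to $G_Y(\cdot\,|b)$.

The resulting model satisfies $e^{-2\sigma m}q_0\le q\le e^{2\sigma m}q_0$. Hence $\mathrm{KL}(G\|q)\le\mathrm{KL}(G\|q_0)+2\sigma m$, and we let $\sigma\to0$. ∎

### 3.5. Practical aspects

Without regularization, the likelihood of a finite sample is unbounded over $\mathcal M_r$. With regularization, (17) limits how much any fitting procedure can gain over RCCA.

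For example, let $P_0$ be the empirical law of $k$ independent observations $o_1,\dots,o_k$ from $N(0,C_\infty)$, and fix a nonsingular $\Lambda$. Let $\varphi$ be the density of $D$, and $g_\infty$ the density of $N(0,C_\infty+\Lambda^2)$. Since $G$ is the centred Gaussian closest to $P$, we have $\varepsilon\le\mathrm{KL}(P\|g_\infty)$. Use exchangeability, then Jensen's inequality in $o_2,\dots,o_k$, and then $\log(1+u)\le\sqrt u$:

$$E\varepsilon\le E\log\Big(1+\frac{\varphi(D)}{k\,g_\infty(o_1-D)}\Big)\le\Big(\frac{\sup\varphi}{k}\Big)^{1/2}\int\sqrt{g_\infty}.$$

The regularized sample correlations converge almost surely. For any $\tau<1$ above the limit of $\xi_r$, we conclude that

$$0\le\sup_{q\in\mathcal M_r}L(q,P_0)-L(q^*,P_0)=O\big(k^{-(1-\tau)/32}\big)\quad\text{in probability}.$$

This requires no restriction on the complexity of the mixing maps or the source laws. We do not claim that the exponent is sharp.

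## 4. CONCLUSIONS

The stationary point found in [1] is a global maximin solution in a model with nonlinear mixing, arbitrary independent sources and log-concave noise. It is an exact maximizer for Gaussian data, and an approximate one whenever the noise-smoothed sample is close to Gaussian. The proof reduces each source to Borell's inequality after equalizing the leading correlations.

The example with dependent sources in Theorem 5 uses different noise laws in the two views. We leave open whether independence can be dropped when both views have the same Gaussian noise.

## 6. APPENDIX - THE BOUND FOR NON-GAUSSIAN DATA

We extend Theorem 1 to laws close to a Gaussian, uniformly over features and links, and then deduce Theorem 4(c). Throughout, $K$ denotes constants that depend only on $d$ and $\tau$.

We need one more published inequality. For standard Gaussian vectors $R,R'$ with correlation $\tau$, reverse hypercontractivity [17] gives $\Pr(R\in A,R'\in B)\ge(\Pr(R\in A)\Pr(R'\in B))^{1/(1-\tau)}$. By the embedding used for (2), any nondegenerate Gaussian law $G$ with canonical correlations at most $\tau$ satisfies

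$$G(A\times B)\ge\big(G_X(A)\,G_Y(B)\big)^{1/(1-\tau)}.\tag{18}$$

**Theorem 6** *Let $G$ be a nondegenerate Gaussian law with canonical correlations at most $t$, where $0<t\le\tau<1$. Let $(X,Y)$ have a law $P$ with positive density and $\varepsilon=\mathrm{KL}(P\|G)<\infty$. Let $U=f(X)$ and $V=g(Y)$ have no atoms. Let $(\kappa,\nu)$ be a link satisfying the two finiteness conditions of Theorem 1 under $P$. Then*

$$E_P\log\kappa(U,V)\le\psi(t)+\mathrm{KL}(P_V\|\nu)+K\big(\varepsilon^{(1-\tau)/16}+\varepsilon\big).$$

**Proof.** We first show that small sets carry little information. Let $\iota=\log\frac{dG}{d(G_X\otimes G_Y)}$. We have $E_Ge^{-\iota}=1$, and Mehler's formula gives $E_Ge^{\iota}\le(1-\tau^2)^{-d}$. So $E_Ge^{|\iota|}\le K$. For $A\subseteq\mathbf R^{d_X}$, the chain rule, (1) and Cauchy–Schwarz give

$$\begin{aligned}E_P\big[1_A(X)\,\mathrm{KL}(P_{Y|X}\|G_Y)\big]&\le\varepsilon+E_P\big[1_A|\iota|\big]\\&\le3\varepsilon+2\log E_G\,e^{1_A|\iota|/2}\\&\le3\varepsilon+K\,G_X(A)^{1/2}.\end{aligned}\tag{19}$$

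The same holds with the views exchanged. Taking $A$ to be the whole space shows that $I(X;Y)\le3\varepsilon+K$.

Define $\pi$ and $P^*$ as in Theorem 1. By (4), we must bound

$$s=I(U;V)-\mathrm{KL}(P_{UV}\|\pi).$$

Since $s\le3\varepsilon+K$, it suffices to treat $\varepsilon$ below a positive constant depending on $\tau$. The case $\varepsilon=0$ is Theorem 1. We may also assume $s>0$, so that $\mathrm{KL}(P_{UV}\|\pi)\le K$.

Put $\delta=\sqrt\varepsilon$ and $\eta=2\delta^{(1-\tau)/4}$. For small $\varepsilon$ we have $\delta\le1/4$ and $2\delta\le\eta<1/2$. By Pinsker's inequality, $P$ and $G$ differ by at most $\delta$ on any event.

Form the tables $p,p^*,\pi$ as in Theorem 1, but fix the first and last intervals on each axis to have $P$-probability $\eta$. Again all $p_{ab}$ and $\pi_{ab}$ are positive. The function $\Gamma_t$ is 1-Lipschitz in each argument, so (2) gives

$$\bar p_{ab}\le\bar p^*_{ab}+3\delta.$$

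By (18), each corner entry of $p$ is at least

$$(\eta-\delta)^{2/(1-\tau)}-\delta\ge\sqrt\delta-\delta\ge\tfrac12\sqrt\delta.$$

Data processing to one rectangle and its complement gives $p_{ab}\log(1/\pi_{ab})\le\mathrm{KL}(P_{UV}\|\pi)+\log2\le K$. Therefore

$$\sum_{a<m,\,b<n}\Delta_{ab}=\log\frac{\pi_{11}\pi_{mn}}{\pi_{1n}\pi_{m1}}\le\log\frac1{\pi_{1n}}+\log\frac1{\pi_{m1}}\le\frac K{\sqrt\delta}.$$

Identity (5) now yields $I(p)-\mathrm{KL}(p\|\pi)\le\psi(t)+K\sqrt\delta$.

Let $U',V'$ be obtained from $U,V$ by replacing each end interval with a single new symbol. Refine the interior intervals, and use $\mathrm{KL}(p\|\pi)\le\mathrm{KL}(P_{UV}\|\pi)$. This gives

$$s\le\psi(t)+K\sqrt\delta+I(U;V)-I(U';V').\tag{20}$$

Let $A$ be the set of $x$ for which $f(x)$ lies in an end interval, and let $G_V$ be the law of $g$ under $G_Y$. Outside $A$, the variable $U'$ determines $U$. Hence

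$$\begin{aligned}I(U;V)-I(U';V)&=E_P\big[1_A\,\mathrm{KL}(P_{V|U}\|P_{V|U'})\big]\\&\le E_P\big[1_A\,\mathrm{KL}(P_{V|U}\|G_V)\big]\\&\le E_P\big[1_A\,\mathrm{KL}(P_{Y|X}\|G_Y)\big].\end{aligned}$$

The first inequality adds the nonnegative term $E_P[1_A\mathrm{KL}(P_{V|U'}\|G_V)]$. The second uses convexity and data processing.

Since $G_X(A)\le2\eta+\delta$, inequality (19) bounds the last line by $3\varepsilon+K\sqrt\eta$. The same argument with the views exchanged bounds $I(U';V)-I(U';V')$. Substituting in (20), with $\sqrt\eta=\sqrt2\,\varepsilon^{(1-\tau)/16}$, proves the theorem. ∎

**Proof of Theorem 4(c).** Because $\Lambda$ is nonsingular, $P$ and its marginals have bounded positive densities. They also have finite second moments, so their entropies and $\varepsilon$ are finite. If $\xi_r=0$, then $q^*=G$ and $L(q,P_0)\le-h(P)=L^*+\varepsilon$.

Now let $t=\xi_r>0$. We may assume $\mathrm{KL}(P\|q)<\infty$. Then the $U_i,V_i$ have no atoms under $P$, and the integrability argument of Theorem 2 applies with $P$ in place of $G$.

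Generate $Z$ by the same channel (8) under both $P$ and $G$. The conditional laws $P_z$ have positive densities, and the chain rule gives

$$\int\mathrm{KL}(P_z\|G_z)\,P_Z(dz)\le\varepsilon.$$

Use Theorem 6 for $P_z$ and $G_z$ in place of (10). Apply (11), and average over $z$ using Jensen's inequality. In place of (12) we obtain

$$E_P\log q(Y|X)\le-h_P(Y|Z)+r\psi(t)+rK\big(\varepsilon^{(1-\tau)/16}+\varepsilon\big).$$

Also $E_P\log q_X(X)\le-h_P(X)$.

The vector $(X,Y,Z)$ has the same second moments under $P$ and $G$. Therefore $h_G(X)-h_P(X)=\mathrm{KL}(P_X\|G_X)\le\varepsilon$. Likewise, $h_G(Y|Z)-h_P(Y|Z)$ is a conditional relative entropy and is at most $\varepsilon$. By (9) and (13),

$$-h_G(X)-h_G(Y|Z)+r\psi(t)=L^*.$$

Adding these bounds gives (17). ∎
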